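# Out-of-Sample Guarantees for Entropic Robust Prescriptions with Arbitrary Bounded Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Van Parys showed that entropic robust counterparts of two local learning methods rarely disappoint on bootstrap data. They left open whether anything is guaranteed out of sample. We give such a guarantee for every bounded estimator computed from independent observations. The estimator is reweighted through its multilinear extension, weights are charged their Burg entropy, and outside points may be added at a linear price. For a fixed decision and a fixed penalty multiplier, the budget of radius $r$ falls below the estimator's mean on fresh data with probability at most $e^{-nr}$, at every sample size $n$. No convexity, smoothness, stability or complexity assumption is made on the estimator, and a convex weight penalty has this property if and only if it lies below the Burg entropy. We extend the guarantee, at explicit costs, to data-driven multipliers and decisions. For honest local learners with a known modulus of continuity it covers the actual conditional cost. For estimators bagged at a rate of at most $1/4$, and multipliers in an explicit range, the budget solves a concave program. In that range its mean is also minimal, up to an explicit remainder and at every distribution, among budgets satisfying the same exponential moment bound.

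## 1 Introduction

A decision maker observes a context $x_0$ and then chooses a decision $z$, whose loss $L(z,y)$ depends on an uncertain parameter $y$. If the joint distribution $D^\star$ of $(x,y)$ were known, she would minimize the actual cost
$$C(z):=\mathbb E_{D^\star}[L(z,y)\mid x=x_0].$$
She has instead independent observations $d_i=(x_i,y_i)\sim D^\star$, $i\le n$, in a Borel subset $\Omega$ of a Euclidean space. A learning method turns a data set $S$ into a cost estimate $T_z(S)$. Since the estimate may be too low, she adds a premium and announces a budget. The budget *disappoints* if it fails to cover its target.

Bertsimas and Van Parys (2017) take as budget the largest estimate over all reweightings of the training data within relative entropy $r$. For Nadaraya–Watson learning, an estimate computed on bootstrap data exceeds this budget with probability at most $e^{-nr}$. They prove a similar bound for nearest neighbors, and give numerical evidence that the protection carries over to new data. We ask whether a bound of this form holds for the true data generating process, and for which learning methods. We show that, for a suitably defined counterpart, it holds for all bounded ones.

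### 1.1 Data-Driven Formulations

*Robust Sample Averages:* Without covariates, entropic robustness is well understood. It is empirical likelihood (A. Owen, 1988), its radius can be calibrated asymptotically (Lam, 2019; Duchi et al., 2021), and it is optimal in a large deviation sense (Van Parys et al., 2021). Finite-sample guarantees follow from betting arguments (Waudby-Smith and Ramdas, 2024). The nonparametric likelihood ratio for a nonnegative mean is now known to be valid without any prefactor; see Zhu and Duchi (2026) and the work discussed there. These finite-sample results use the linearity of the mean.

*Robust Contextual Formulations:* Out-of-sample guarantees with covariates have been obtained for particular constructions under regularity conditions. Examples are regularized Nadaraya–Watson learning (Srivastava et al., 2021), trimmings (Esteban-Pérez and Morales, 2022) and targeted integral probability metrics (Fang et al., 2026).

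*Inference for Nonlinear Estimators:* Bagging stabilizes any bounded learner (Soloff et al., 2024). Asymptotic intervals for bagged estimators are given by Wager and Athey (2018) and RoyChowdhury and Lam (2026). Ritzwoller and Syrgkanis (2026) linearize U-statistics of growing order in finite samples, up to logarithms and unspecified constants. Maurer and Pontil (2018) prove empirical Bernstein bounds when the observations interact weakly. These guarantees all control the distance of the estimator from a sum. Our main inequality involves no such quantity.

*Transport Inequalities:* Our proof uses the sequential coupling of Marton (1996). The Burg entropy appears as a deletion cost in the related inequalities of Samson (2007); see Gozlan et al. (2017) for the general theory. We depart from this work in two ways. First, our adversary perturbs the observations independently, rather than through an arbitrary joint law of which only the marginals are charged. Second, it may increase the weight of observed points, so that unobserved points can be priced linearly. At radius $r=t/n$ it can then add only $O(t)$ such points, rather than order $\sqrt{nt}$. This matters for local learning, where $k$ well-placed points determine a $k$-nearest neighbors estimate.

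### 1.2 Motivating Example

Consider a newsvendor who estimates the cost of an order with a random forest. The estimate is not convex in the data weights, so the convex-set inequality used by Bertsimas and Van Parys does not apply directly. Nor does a small entropy ball around the empirical distribution contain $D^\star$ when demand is continuous.

Suppose that disappointment has probability $e^{-t}$, and condition on it. The observations are now biased and dependent. Give the $i$th observation the weight $w_i$ equal to its true density divided by its conditional density given the earlier observations. Ignore for now any values that the conditioning has made impossible. Then each weighted observation has conditional mean $D^\star$. Hence every expression that is linear in each weighted observation *separately* recovers its original expectation. A bagged forest is such an expression, if the weights are read as inclusion probabilities. Moreover, the chain rule gives $\sum_i-\log w_i=t$.

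A reweighting with entropic cost $t$ therefore undoes the conditioning on average, whatever the learner is. Section 3 turns this observation into a proof.

### 1.3 Main Contributions

1. We define an entropic robust counterpart for any bounded estimator, bagged or not. For a fixed decision and multiplier, it covers the estimator's mean on fresh data with probability at least $1-e^{-nr}$ (Theorem 1). We then treat data-driven multipliers (Theorem 2) and decisions (Corollary 1).

2. We characterize the convex weight penalties with this property (Theorem 3). The relative entropy used by Bertsimas and Van Parys is not among them, but the one with its arguments exchanged is.

3. For bagging rates of at most $1/4$ and an explicit range of multipliers, we show that the counterpart is a concave maximization problem for every bounded base learner (Theorem 4). Up to an explicit remainder, its mean is the least among budgets with the same exponential moment guarantee (Theorem 5).

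Reweighting protects against sampling error and not against bias. Passing from the estimator's mean to the actual cost requires a further assumption, as is to be expected from Barber (2020). We give one in Section 3.3.

## 2 Robust Counterparts of Arbitrary Estimators

We suppress the decision until Section 3.3. An *estimator* is a bounded Borel function $T$ of unordered data sets with at most $n$ points, including the empty set. We view a data set as $n$ slots, each holding a point of $\Omega$ or the blank symbol $\varnothing$. Fix a *retention rate* $\rho\in(0,1]$ and a *weight cap* $\bar w\in[1,\infty)$. The total mass of a measure $\alpha$ is written $|\alpha|$.

**Definition 1 (Reweighting).** A reweighting $\mu=(w,\alpha)$ consists of weights $w_i\in(0,\bar w]$ and nonnegative measures $\alpha_i$ on $\Omega$ with $\rho|\alpha_i|\le(1-\rho w_i)^+$. The reweighted estimate is
$$\mathrm E_\mu[T]:=\int T\,d(p_1\otimes\cdots\otimes p_n),\qquad p_i:=\rho\,(w_i\delta_{d_i}+\alpha_i)+(1-\rho w_i-\rho|\alpha_i|)\,\delta_\varnothing .$$
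The nominal estimate $\hat T$ corresponds to $w_i=1$ and $\alpha_i=0$. Its mean on fresh data is
$$\theta:=\mathbb E[\hat T]=\int T\,d(p^\star)^{\otimes n},\qquad p^\star:=\rho D^\star+(1-\rho)\delta_\varnothing .$$

For $\alpha=0$ this is the multilinear extension of $T$ in the sense of G. Owen (1972). The measures $\alpha_i$ account for points that the training data may have missed.

> **Example: Bagged Estimators.** Let $\rho\bar w\le1$. Then each $p_i$ is a probability measure, and $\mathrm E_\mu[T]$ is the average of $T$ over resampled data sets. Slot $i$ keeps $d_i$ with probability $\rho w_i$ and receives an outside point with probability $\rho|\alpha_i|$, independently of the other slots. The nominal estimate is the bagged version of $T$ (Breiman, 1996) under Bernoulli subsampling.

> **Example: Estimators without Bagging.** Let $\rho=1$. Then $\hat T$ is the original estimator on the full training set. Weights above one make $p_i$ a signed measure and extrapolate in the manner of the jackknife. For $T(S)=\binom nm^{-1}\sum_{I\subseteq S,\,|I|=m}h(I)$ and $\alpha=0$, we obtain the U-statistic whose terms carry the weights $\prod_{i\in I}w_i$. For irregular estimators extrapolation can produce very large budgets, and bagging is then preferable.

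**Definition 2 (Penalty).** A penalty is a convex function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=0$ that is affine on $[\bar w,\infty)$, with slope $\kappa$. A reweighting is charged
$$R(\mu):=\sum_{i=1}^n\big(\psi(w_i)+\kappa|\alpha_i|\big).$$
The *Burg entropy* is $\varphi(w):=w-1-\log w$. The *capped Burg penalty* equals $\varphi$ on $(0,\bar w]$ and continues along its tangent, so that $\kappa=1-1/\bar w$.

If the training points are distinct and $\sum_iw_i=n$, then $\sum_i\varphi(w_i)=n\,\mathrm{KL}(D_n\|D)$. Here $D_n$ is the empirical distribution and $D=\frac1n\sum_iw_i\delta_{d_i}$. Bertsimas and Van Parys use $\mathrm{KL}(D\|D_n)$.

**Definition 3 (Robust Budget).** For a multiplier $\lambda>0$, let
$$c_\lambda:=\sup_\mu\Big\{\mathrm E_\mu[T]-\frac{R(\mu)}\lambda\Big\}. \tag{1}$$
The robust budget of radius $r$ is $c_\lambda+t/\lambda$, where $t:=nr$.

The budget is the Lagrangian relaxation of the problem of maximizing $\mathrm E_\mu[T]$ over the ball $R(\mu)\le nr$. The value $c_\lambda$ is bounded and is at least $\hat T$. It is upper semianalytic in the data, hence universally measurable.

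## 3 Out-of-Sample Performance

We use the variational formula
$$\log\mathbb E_P[e^f]=\max_\nu\big\{\mathbb E_\nu[f]-\mathrm{KL}(\nu\|P)\big\} \tag{2}$$
for bounded $f$, where the maximum is attained at $d\nu\propto e^fdP$. The inequality "$\ge$" holds for each $\nu$ under which $f$ is integrable (Boucheron et al., 2013, Section 4.9).

### 3.1 Fresh Data from Reweighted Data

The following lemma gives an exact sense in which resampled data stands in for out-of-sample data.

**Lemma 1 (Refreshing).** *Let $\psi\le\varphi$. Let the training data have any law $\nu$, possibly dependent, with $\mathrm{KL}(\nu\|D^{\star n})<\infty$. There is a reweighting $\mu$, depending measurably on the data, such that*
$$\mathbb E_\nu[R(\mu)]\le\mathrm{KL}(\nu\|D^{\star n})\qquad\text{and}\qquad\mathbb E_\nu\big[\mathrm E_\mu[T]\big]=\theta\quad\text{for every estimator }T.$$

*Proof.* Let $\mathcal F_i=\sigma(d_1,\dots,d_i)$. Let $u_i(\cdot)$ be the conditional density of $d_i$ given $\mathcal F_{i-1}$ under $\nu$, taken with respect to $D^\star$. Define
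$$w_i:=\min\{1/u_i(d_i),\bar w\},\qquad \gamma_i:=(1-\bar wu_i)^+D^\star,\qquad Z_i:=\mathbb E_\nu[(1-\rho w_i)^+\mid\mathcal F_{i-1}].$$
The measure $\gamma_i$ is what the cap prevents us from restoring, since
$$\mathbb E_\nu[w_i\delta_{d_i}\mid\mathcal F_{i-1}]=\min\{1,\bar wu_i\}D^\star=D^\star-\gamma_i. \tag{3}$$
Taking total masses gives $Z_i\ge1-\rho(1-|\gamma_i|)\ge\rho|\gamma_i|$. Set $\alpha_i:=(1-\rho w_i)^+\gamma_i/Z_i$, with $\alpha_i:=0$ if $\gamma_i=0$. Then $\rho|\alpha_i|\le(1-\rho w_i)^+$, so $\mu=(w,\alpha)$ is a reweighting. Also $\mathbb E_\nu[\alpha_i\mid\mathcal F_{i-1}]=\gamma_i$. Together with (3), this yields
$$\mathbb E_\nu[p_i\mid\mathcal F_{i-1}]=p^\star. \tag{4}$$

Each $p_i$ is $\mathcal F_i$-measurable and has uniformly bounded total variation. The quantity
$$M_i:=\int T\,d\big(p_1\otimes\cdots\otimes p_i\otimes(p^\star)^{\otimes(n-i)}\big)$$
is linear in $p_i$, so (4) shows that $(M_i)$ is a martingale under $\nu$. As $M_0=\theta$ and $M_n=\mathrm E_\mu[T]$, the second claim follows.

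For the first claim, note that $\psi$ is affine beyond $\bar w$. Hence for $u>0$,
$$u\,\psi(\min\{1/u,\bar w\})+\kappa(1-\bar wu)^+=u\,\psi(1/u)\le u\,\varphi(1/u)=u\log u-u+1 .$$
The inequality between the outer terms extends to $u=0$ by continuity. Integrating against $D^\star$ gives
$$\mathbb E_\nu\big[\psi(w_i)+\kappa|\alpha_i|\,\big|\,\mathcal F_{i-1}\big]\le\int u_i\log u_i\,dD^\star .$$
Take expectations, sum over $i$ and apply the chain rule for relative entropy. ∎

For bagged estimators, the lemma says that the resampled data set has exactly the law of a subsample of fresh data. The reweighting depends on the unknown $D^\star$. We never need to find it, because the supremum in (1) ranges over it.

**Theorem 1 (Out-of-Sample Performance).** *Let $\psi\le\varphi$. For every $n$, $D^\star$, $\rho$, $\bar w$, every bounded estimator $T$ and every fixed $\lambda>0$,*
$$\mathbb E\big[e^{\lambda(\theta-c_\lambda)}\big]\le1. \tag{5}$$
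*Consequently, for every $r\ge0$,*
$$\mathbb P\big[\theta>c_\lambda+nr/\lambda\big]\le e^{-nr}. \tag{6}$$

*Proof.* Let $f$ be a bounded Borel version of $\lambda(\theta-c_\lambda)$, and let $d\nu\propto e^f\,dD^{\star n}$. Take $\mu$ from Lemma 1. By (1), $f\le\lambda(\theta-\mathrm E_\mu[T])+R(\mu)$ almost surely. Therefore
$$\log\mathbb E[e^f]=\mathbb E_\nu[f]-\mathrm{KL}(\nu\|D^{\star n})\le\mathbb E_\nu[R(\mu)]-\mathrm{KL}(\nu\|D^{\star n})\le0 .$$
Markov's inequality gives (6). ∎

**Remark 1.** The size of $T$ does not enter (5). When $\rho\bar w\le1$, applying (5) to $\min\{T,M\}$ and letting $M\to\infty$ extends it to all nonnegative $T$ with finite mean. The proof also allows each observation its own distribution. In particular, it applies conditionally on the covariates whenever the responses are conditionally independent.

### 3.2 Data-Driven Multipliers

The best multiplier depends on the variability of the estimator, which is unknown. We therefore consider the tuning-free budget
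$$c^r:=\inf_{\lambda>0}\{c_\lambda+nr/\lambda\},$$
the Lagrangian dual of the ball-constrained problem. It retains the exponent of Theorem 1. The price is a polynomial prefactor and a small fraction of the estimator's own mean absolute deviation $A:=\mathbb E|\hat T-\theta|$. The proof is in Appendix A.1.

**Theorem 2 (Tuning-Free Budgets).** *Let $\psi\le\varphi$, $t=nr\ge2$ and $\delta\in(0,1]$. For every $n$, $D^\star$ and bounded estimator,*
$$\mathbb P[\theta>c^r+\delta A]\le3t\,\big(t+\log(2/\delta)\big)\,e^{-t}.$$

We do not know whether the prefactor and the term $\delta A$ can be removed for general estimators.

### 3.3 Prescriptions with Contextual Information

We now restore the decision and write $\theta(z)$ and $c_\lambda(z)$. We assume that $T_z(S)$ is bounded and jointly Borel in $(z,S)$. The guarantees above apply to the actual cost whenever $\theta(z)\ge C(z)$.

> **Example: Honest Local Learning.** Let $0\le L\le1$. Suppose that a known bounded function $\omega\ge0$ satisfies $C(z)\le\mathbb E[L(z,y)\mid x]+\omega(x)$ for all $z$ and almost all $x$. Consider
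> $$T_z(S)=\sum_{i\in S}W_i(S)\big(L(z,y_i)+\omega(x_i)\big)+1-\sum_{i\in S}W_i(S),$$
> where $W_i\ge0$, $\sum_iW_i\le1$, and $W_i$ does not depend on $y_i$. It may depend on all the other responses. This covers Nadaraya–Watson learning, nearest neighbors with ties broken without using the responses, and the honest trees of Wager and Athey (2018). Conditioning on everything except $y_i$ gives $\mathbb E[W_i(L(z,y_i)+\omega(x_i))]\ge C(z)\,\mathbb E[W_i]$. Since $C(z)\le1$, we obtain $\theta(z)\ge C(z)$ at every sample size.

The exponential form (5) lets us choose the decision from the data by standard devices. We use the change of measure of PAC-Bayesian theory (Catoni, 2007) and the shrinking argument of Blum and Kalai (1999). Below, $\ell$ is any bounded deterministic Borel function with $\ell\le\theta$, such as $\theta$ itself or the actual cost in the example.

**Corollary 1 (Data-Driven Decisions).** *Let $\psi\le\varphi$ and fix $\lambda,t>0$. Each of the following statements holds with probability at least $1-e^{-t}$.*

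*(i) Fix a distribution $\pi$ on decisions. Simultaneously for all distributions $Q$,*
$$\int\ell\,dQ\le\int c_\lambda\,dQ+\frac{\mathrm{KL}(Q\|\pi)+t}{\lambda}.$$

*(ii) Let the decisions form a convex body with centroid $z_c$. Let $\rho\bar w\le1$ and $0\le T_z\le M$, and let $T_z$ and $\ell$ be convex in $z$. Fix $\eta\in(0,1)$. Simultaneously for all $z$, and hence for any minimizer of the budget,*
$$\ell\big((1-\eta)z+\eta z_c\big)\le c_\lambda(z)+\eta M+\frac{\dim(z)\log(1/\eta)+t}{\lambda}.$$

*(iii) Fix a collection of index sets $I$ of a common size less than $n$. Let $z_I$ be any decision computed from the observations in $I$. Let $c_I$ be the value $c_\lambda(z_I)$ computed from the other observations, with $\theta$ referring to that sample size. If $\ell$ is convex, the averages $\bar z$ and $\bar c$ over the collection satisfy $\ell(\bar z)\le\bar c+t/\lambda$.*

*Proof.* By (5), Fubini's theorem and Markov's inequality, $\int e^{\lambda(\ell-c_\lambda)}d\pi\le e^t$ with probability at least $1-e^{-t}$. On this event, (2) gives (i).

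For (ii), take $\pi$ uniform on the body $\mathcal Z$ and $Q$ uniform on $(1-\eta)z+\eta\mathcal Z$. Then $\mathrm{KL}(Q\|\pi)=\dim(z)\log(1/\eta)$. The function $c_\lambda$ is a supremum of convex functions and takes values in $[0,M]$, so $\int c_\lambda\,dQ\le c_\lambda(z)+\eta M$. Jensen's inequality bounds $\int\ell\,dQ$ from below.

For (iii), apply (5) conditionally on the observations in $I$ to get $\mathbb E[e^{\lambda(\ell(z_I)-c_I)}]\le1$. Convexity of $\ell$ and of the exponential gives $\mathbb E[e^{\lambda(\ell(\bar z)-\bar c)}]\le1$, and Markov's inequality applies. ∎

## 4 Optimality and Tractability

### 4.1 The Choice of Penalty

A larger penalty gives a smaller budget. The next result, proved in Appendix A.2, identifies how large the penalty can be.

**Theorem 3 (Characterization of Valid Penalties).** *Fix $\rho$, $\bar w$ and a penalty $\psi$, and let $\Omega$ have at least two points. The guarantee (6) holds for all $n$, $D^\star$, bounded $T$, $\lambda$ and $r$ if and only if $\psi\le\varphi$ on $(0,\infty)$. If this condition fails, there is $\eta<1$ such that the disappointment probability exceeds $e^{-\eta nr}$ in examples with additive $T$ and arbitrarily large $nr$.*

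Thus a penalty that protects all additive estimators protects all bounded estimators. The relative entropy of Bertsimas and Van Parys corresponds to $w\log w-w+1$. It exceeds $\varphi(w)$ by $(w+1)\log w-2(w-1)$, which is positive for $w>1$. It therefore fails the criterion for every cap $\bar w>1$. This does not affect their guarantee, which concerns bootstrap data. The criterion also forces $\kappa\le1$, so outside points cannot in general be priced out.

### 4.2 Convex Formulations

In general, (1) is a nonconcave problem. Bagging removes this difficulty over a range of multipliers.

**Assumption 1 (Bagged Regime).** We use the capped Burg penalty with $\bar w=2$, and $\rho\le1/4$. There is a scale $\Delta>0$ such that:

(a) adding one point to a data set changes $T$ by at most $\Delta$;

(b) $T$ has variance at most $\Delta^2$ whenever the points of a fixed data set are retained independently, with any probabilities;

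(c) $\lambda\rho\Delta\le1/8$.

Every estimator with values in $[0,1]$ satisfies (a) and (b) with $\Delta=1$. Smaller scales are often available. Consider the average of a $[0,1]$-valued loss over the $k$ nearest neighbors, counting missing neighbors as one. Only $k$ deletions can change this estimate, each by at most $1/k$. The Efron–Stein inequality then allows $\Delta=k^{-1/2}$.

Write $F(w):=\mathrm E_{(w,0)}[T]$ and $\hat V:=\sum_i(\partial_iF(\mathbf 1))^2$. The latter is an uncentered infinitesimal jackknife variance of the bagged estimate (compare Efron, 2014).

**Theorem 4 (Convex Reformulation).** *Under Assumption 1, outside points are not needed:*
$$c_\lambda=\max_{w\in(0,2]^n}\Big\{F(w)-\frac1\lambda\sum_{i=1}^n\varphi(w_i)\Big\}. \tag{7}$$
*The objective is strictly concave, and*
$$\hat T\le c_\lambda\le\hat T+\frac{\lambda\hat V}{2(1-5\lambda\rho\Delta)},\qquad\hat V\le\frac{\rho\Delta^2}{1-\rho}. \tag{8}$$

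The proof is in Appendix A.3. If $T_z$ is convex in $z$ and has a common scale $\Delta$, budget minimization is a convex–concave saddle point problem. Each $\partial_iF$ is $\rho$ times the expected difference between two runs of the base learner, so unbiased gradients need only black-box access.

Taking $1/\lambda=8\rho\Delta+(\hat V/2t)^{1/2}$ in (8) bounds the tuning-free budget:
$$c^r\le\hat T+\sqrt{2t\hat V}+8\rho\Delta t .$$
Both this bound and Theorem 2 remain true if the infimum defining $c^r$ is restricted to the concave range (c).

### 4.3 Least Conservative Budgets

Theorem 3 compares penalties in the worst case. We now fix the estimator and the distribution, and compare with budgets of any form. Write $\theta(D,\rho)$ for the mean of the nominal estimate under $D$. Call a function $c'$ of the training data *$\lambda$-safe* if it satisfies (5) under every distribution, that is,
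$$\mathbb E_{D^n}\big[e^{\lambda(\theta(D,\rho)-c')}\big]\le1\qquad\text{for all }D.$$

A reweighting can change the expected subsample size, whereas a change of distribution cannot. The comparison therefore involves the sensitivity of the target to the logarithm of that size,
$$s:=\sup\Big\{\Big|\rho\,\frac{\partial\theta(D,\rho)}{\partial\rho}\Big|\ :\ \frac12\le\frac{dD}{dD^\star}\le2\Big\}.$$

**Theorem 5 (Finite-Sample Optimality).** *Under Assumption 1, for every $D^\star$ and every integrable $\lambda$-safe budget $c'$,*
$$\mathbb E[c_\lambda]\le\mathbb E[c']+28\lambda\rho^2\Delta^2+\frac{2\lambda s^2}{n}.$$

The proof is in Appendix A.4. The competitor may be designed with knowledge of $D^\star$, provided that it stays safe elsewhere. To read the bound, suppose that $\hat V$ is of order $\rho\Delta^2$. The variance term in (8) is then of order $\lambda\rho\Delta^2$. Relative to it, the two remainders are of order $\rho$ and $s^2/(\rho n\Delta^2)$. For bounded $s/\Delta$, both vanish when the subsample size grows but remains a vanishing fraction of $n$.

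## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Bertsimas, D. and B. Van Parys (2017). Bootstrap robust prescriptive analytics. arXiv:1711.09974.

Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Duchi, J., P. Glynn and H. Namkoong (2021). Statistics of robust optimization: a generalized empirical likelihood approach. *Mathematics of Operations Research* 46.

Efron, B. (2014). Estimation and accuracy after model selection. *Journal of the American Statistical Association* 109.

Esteban-Pérez, A. and J. M. Morales (2022). Distributionally robust stochastic programs with side information based on trimmings. *Mathematical Programming* 195.

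Fang, L., J. Cheng, G. A. Hanasusanto and Y. Wang (2026). Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

Gozlan, N., C. Roberto, P.-M. Samson and P. Tetali (2017). Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273.

Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research* 67.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.

Maurer, A. and M. Pontil (2018). Empirical bounds for functions with weak interactions. *Conference on Learning Theory*.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

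Ritzwoller, D. M. and V. Syrgkanis (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

RoyChowdhury, A. and H. Lam (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'Institut Henri Poincaré (B)* 43.

Soloff, J. A., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

Srivastava, P. R., Y. Wang, G. A. Hanasusanto and C. P. Ho (2021). On data-driven prescriptive analytics with side information: a regularized Nadaraya–Watson approach. Preprint.

Van Parys, B., P. Mohajerin Esfahani and D. Kuhn (2021). From data to decisions: distributionally robust optimization is optimal. *Management Science* 67.

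Wager, S. and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

Zhu, Y. and J. C. Duchi (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## A Proofs

### A.1 Proof of Theorem 2

If $A=0$, then $c^r\ge\hat T=\theta$ almost surely. Assume $A>0$ and put
$$f(\lambda):=\lambda(\theta-c_\lambda)=\inf_\mu\big\{\lambda(\theta-\mathrm E_\mu[T])+R(\mu)\big\}.$$
Since $R\ge0$, and since the nominal reweighting has no charge,
$$f(\lambda')\ge\frac{\lambda'}{\lambda}f(\lambda)\quad\text{for }0<\lambda'\le\lambda,\qquad f(\lambda)\le\lambda(\theta-\hat T). \tag{9}$$
Let $\lambda_0:=te^{-t}/A$ and $\lambda_1:=t/(\delta A)$. By Markov's inequality, $\theta-\hat T\le Ae^t$ outside an event of probability at most $e^{-t}$. Suppose that this inequality holds and that $\theta>c^r+\delta A$.

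Then $f(\lambda)>t+\lambda\delta A$ for some $\lambda$. If $\lambda>\lambda_1$, the first part of (9) gives $f(\lambda_1)\ge t$. In either case there is $\lambda\le\lambda_1$ with $f(\lambda)\ge t$, and the second part of (9) shows that $\lambda\ge\lambda_0$.

By (9) again, $f\ge t-1$ on $[(1-1/t)\lambda,\lambda]$. This interval lies in $[\lambda_0/2,\lambda_1]$, so
$$J:=\int_{\lambda_0/2}^{\lambda_1}e^{f(\lambda')}\frac{d\lambda'}{\lambda'}\ge\frac{e^{t-1}}t .$$
On the other hand, (5) gives $\mathbb E[J]\le\log(2\lambda_1/\lambda_0)=t+\log(2/\delta)$. By Markov's inequality, the probability in the theorem is at most
$$\big[1+e\,t\,(t+\log(2/\delta))\big]e^{-t}.$$
For $t\ge2$ we have $(3-e)\,t\,(t+\log2)\ge1$, which gives the stated bound. ∎

### A.2 Proof of Theorem 3

Sufficiency is Theorem 1. Suppose that $\psi(w_0)>\varphi(w_0)$ for some $w_0>0$, and take a subgradient $\beta$ of $\psi$ at $w_0$. We have $\beta\ne0$ because $\psi(w_0)>0=\psi(1)$. Convexity gives $\beta\le\kappa$ and $\psi(w+a)\le\psi(w)+\kappa a$ for $a\ge0$. Also $\kappa\ge0$.

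Label two points of $\Omega$ as $0$ and $1$. Fix a positive integer $N$. For large $n$, let $D^\star$ give mass $w_0N/n$ to $1$ and the rest to $0$. Take $\lambda=|\beta|$, and let $T(S)$ be $\operatorname{sign}(\beta)/\rho$ times the number of ones in $S$. With $a_i:=\alpha_i(\{1\})$,
$$\lambda\theta=\beta w_0N,\qquad\lambda\,\mathrm E_\mu[T]=\beta\sum_i\big(w_i\mathbf 1\{d_i=1\}+a_i\big).$$

Consider the contribution of each slot to $\lambda\mathrm E_\mu[T]-R(\mu)$. If $d_i=0$, it is at most $(\beta-\kappa)a_i\le0$. If $d_i=1$, it is at most
$$\beta(w_i+a_i)-\psi(w_i+a_i)\le\beta w_0-\psi(w_0).$$
Hence $\lambda(\theta-c_\lambda)\ge N\psi(w_0)$ whenever the training set contains exactly $N$ ones. As $n\to\infty$, the probability of this event tends to
$$\frac{e^{-w_0N}(w_0N)^N}{N!}\ge\frac{e^{-N\varphi(w_0)}}{e\sqrt N}.$$

Choose $\tau\in(\varphi(w_0),\psi(w_0))$ and $\eta\in(\varphi(w_0)/\tau,1)$, and set $nr=N\tau$. The budget disappoints on the event above. For all large $N$, and then large $n$, its probability exceeds $e^{-\eta nr}$. ∎

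### A.3 Proof of Theorem 4

Put $\varepsilon:=\lambda\rho\Delta\le1/8$. All the $p_i$ are probability measures. Setting $\alpha_i$ to zero moves mass $\rho|\alpha_i|$ to the blank symbol. By (a), this changes $\lambda\mathrm E_\mu[T]$ by at most $\varepsilon|\alpha_i|$, and it lowers $R$ by $|\alpha_i|/2$. We may therefore take $\alpha=0$, so that
$$\lambda c_\lambda=\sup_{w\in(0,2]^n}H(w),\qquad H(w):=\lambda F(w)-\sum_i\varphi(w_i).$$

Write $v_i:=1/w_i$. Condition (a) gives
$$\partial_iH=\lambda\partial_iF-1+v_i,\qquad|\lambda\partial_iF|\le\varepsilon. \tag{10}$$
Thus $\partial_iH>0$ if $v_i>1+\varepsilon$, and $\partial_iH<0$ if $v_i<1-\varepsilon$. The supremum is attained in the box where $|v_i-1|\le\varepsilon$ for all $i$. This proves (7).

Next, let $q_i=\rho w_i\le1/2$, let $\xi_i$ be the indicator that $d_i$ is retained, and put $e_i=(\xi_i-q_i)/\sqrt{q_i(1-q_i)}$. Given the training data, the variables $e_i$ and $e_ie_j$, $i<j$, are centered and orthonormal. The coefficients of $T$ on them are, respectively,
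$$\rho^{-1}\sqrt{q_i(1-q_i)}\;\partial_iF\qquad\text{and}\qquad\rho^{-2}\sqrt{q_i(1-q_i)\,q_j(1-q_j)}\;\partial_{ij}F .$$
By Bessel's inequality and (b), the squared coefficients sum to at most $\Delta^2$. At $w=\mathbf 1$, the first family gives $\hat V\le\rho\Delta^2/(1-\rho)$. Since $q_i(1-q_i)\ge\rho w_i/2$, the second gives, for all $w\in(0,2]^n$,
$$\sum_{i\ne j}w_iw_j(\partial_{ij}F)^2\le8\rho^2\Delta^2. \tag{11}$$

We have $\partial_{ii}F=0$. The Cauchy–Schwarz inequality and (11) therefore give $|a^\top\nabla^2F\,a|\le3\rho\Delta\sum_iv_ia_i^2$ for all $a\in\mathbb R^n$. As $\varphi''(w_i)=v_i^2$,
$$-a^\top\nabla^2H\,a\ge\sum_iv_i(v_i-3\varepsilon)\,a_i^2. \tag{12}$$
Since $v_i\ge1/2>3\varepsilon$, the function $H$ is strictly concave.

On the box $|v_i-1|\le\varepsilon$, the modulus of strong concavity in (12) is at least $(1-\varepsilon)(1-4\varepsilon)\ge1-5\varepsilon$. This box contains both $\mathbf 1$ and the maximizer, so
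$$\max H\le H(\mathbf 1)+\frac{\|\nabla H(\mathbf 1)\|^2}{2(1-5\varepsilon)}=\lambda\hat T+\frac{\lambda^2\hat V}{2(1-5\varepsilon)} .$$
This proves (8). ∎

### A.4 Proof of Theorem 5

We keep the notation of Appendix A.3. We compare both budgets with a robust counterpart formed at the population level.

*The population problem.* Let $\mathcal W$ be the set of functions $w:\Omega\to[1/2,2]$ with $\int w\,dD^\star=1$. Retaining a draw $d\sim D^\star$ with probability $\rho w(d)$ has the same outcome in law as retaining a draw from $wD^\star$ with probability $\rho$. Hence
$$G(w):=\mathbb E\big[H(w(d_1),\dots,w(d_n))\big]=\lambda\theta(wD^\star,\rho)-n\,\mathrm{KL}(D^\star\|wD^\star).$$
The function $G$ is concave and continuous on $\mathcal W$, which is a closed bounded convex subset of $L^2(D^\star)$. It therefore has a maximizer $w^\circ$. Put $D^\circ=w^\circ D^\star$. Applying the safety of $c'$ at $D^\circ$, and then (2) with $\nu=D^{\star n}$, gives
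$$\lambda\mathbb E[c']\ge G(w^\circ). \tag{13}$$

*First-order conditions.* From now on, all derivatives are evaluated at $(w^\circ(d_i))_{i\le n}$. Let
$$g(d):=\mathbb E[\partial_1H\mid d_1=d]=\lambda\,\mathbb E[\partial_1F\mid d_1=d]-1+1/w^\circ(d).$$
The essential supremum of $g$ on $\{w^\circ<2\}$ is at most its essential infimum on $\{w^\circ>1/2\}$. Otherwise, moving a small amount of weight would increase $G$.

By (10), $g\ge-\varepsilon$ on $\{w^\circ\le1\}$ and $g\le\varepsilon$ on $\{w^\circ\ge1\}$. Both sets have positive measure. On $\{w^\circ=2\}$ we have $g\le\varepsilon-1/2<-\varepsilon$, and on $\{w^\circ=1/2\}$ we have $g\ge1-\varepsilon>\varepsilon$. These last two sets must therefore be null. It follows that $g$ equals a constant $\beta$ almost everywhere, with $|\beta|\le\varepsilon$. In particular,
$$|1/w^\circ-1|\le2\varepsilon\le1/4. \tag{14}$$
Multiplying the identity $g=\beta$ by $w^\circ$ and integrating gives
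$$\beta=\lambda\,\mathbb E[w^\circ(d_1)\,\partial_1F]=\frac\lambda n\,\rho\,\frac{\partial\theta(D^\circ,\rho)}{\partial\rho}.$$
The second equality holds because scaling all weights is the same as scaling $\rho$. Thus $n\beta^2\le\lambda^2s^2/n$.

*The sample gradient.* We use the Efron–Stein inequality in the form $\operatorname{Var}(Y)\le\sum_j\mathbb E(Y-Y_j)^2$, where $Y_j$ is any square-integrable function that does not depend on the $j$th observation (Boucheron et al., 2013, Theorem 3.1). Apply it to $Y=\partial_iF$, conditionally on $d_i$. Setting the $j$th weight to zero removes the dependence on $d_j$ and changes $Y$ by $w^\circ(d_j)\partial_{ij}F$. By (14), any two weights have ratio at most $5/3$. Hence (11) gives
$$\sum_i\mathbb E\operatorname{Var}(\partial_iF\mid d_i)\le\mathbb E\sum_{i\ne j}w^\circ(d_j)^2(\partial_{ij}F)^2\le14\rho^2\Delta^2 .$$
Since $\mathbb E[\partial_iH\mid d_i]=\beta$, we conclude that
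$$\mathbb E\|\nabla H\|^2=n\beta^2+\lambda^2\sum_i\mathbb E\operatorname{Var}(\partial_iF\mid d_i)\le\lambda^2\Big(\frac{s^2}n+14\rho^2\Delta^2\Big). \tag{15}$$

*Conclusion.* Both $(w^\circ(d_i))_i$ and the maximizer of $H$ lie in the box $|v_i-1|\le1/4$. On this box the modulus in (12) is at least $\frac34\cdot\frac38>\frac14$. Therefore
$$\lambda c_\lambda=\max H\le H\big(w^\circ(d_1),\dots,w^\circ(d_n)\big)+2\|\nabla H\|^2 .$$
Take expectations, use (13) and (15), and divide by $\lambda$. ∎
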